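# Aspiration-based Perturbed Learning Automata in Arbitrary Games: Sharp Rates and an Efficiency Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper analyzes aspiration-based perturbed learning automata (APLA) in arbitrary finite games with positive utilities. The step sizes are fixed, while the tremble probability $\lambda$ and the dissatisfaction factor $h$ may vanish together. We show that play concentrates on the sink equilibria of the game, also under small measurement noise, and we bound the error. Without noise, the bound is sharp on the logarithmic scale, and the limit distribution as $\lambda\downarrow0$ is computed up to constant factors. We further show that a payoff-dominant profile is selected, for any number of players, when $h$ is a power of $\lambda$ and the aspiration step size is small. In the Stag-Hunt game, selection switches from the risk-dominant to the payoff-dominant equilibrium at an explicit threshold. These results correct and extend the original stochastic stability theorem for APLA.

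## I. Introduction

In payoff-based learning, each agent adapts using only measurements of its own utility. Learning automata [5] are among the simplest such rules: an agent draws an action from a probability vector and moves the vector toward that action, by an amount that depends on the reward. When the agents also *tremble* with a small probability $\lambda$, long-run play concentrates on pure action profiles [2]. The design problem is to make these profiles desirable ones.

The Stag-Hunt game of Table I is the usual test. Its equilibrium $(A,A)$ is payoff dominant, whereas $(B,B)$ is risk dominant.

*Table I: The Stag-Hunt game*

| | A | B |
|---|---|---|
| **A** | 5, 5 | 1, 3 |
| **B** | 3, 1 | 4, 4 |

To favor payoff dominance, Chasparis [1] introduced APLA, in which reinforcement is scaled down by a small factor $h$ when the reward falls short of its running average. The main theorem of [1] asserts that, in coordination games, the invariant measures concentrate on pure Nash equilibria as $\lambda\downarrow0$. Proposition 6.1 there asserts that only payoff-dominant equilibria survive when $h\downarrow0$ as well.

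The closest later results concern a variant of the aspiration factor and allow noisy measurements. Reference [3] reduces the limit $\lambda\downarrow0$ to a finite chain on all pure profiles. Reference [4] studies that chain in weakly acyclic games with small step size and noise, and obtains selection of Nash equilibria together with conditions for Pareto efficiency. Both let $\lambda$ vanish first.

The present paper gives estimates that hold jointly in $\lambda$ and $h$, with no structural assumption on the game. Let $\nu$ be the step size of the aspiration levels, and set
$$L\doteq\log(1/h),\qquad \kappa\doteq-\log(1-\nu),\qquad \Theta\doteq L^2/\kappa .$$

- Play concentrates on the sink equilibria, which are the pure Nash equilibria in generic weakly acyclic games. Without noise, the error is $\lambda h^{-o(1)}+e^{-(1+o(1))\Theta}$, and neither term can be dropped (Theorem 4.1).
- Simultaneous trembles, which disappear if $\lambda$ vanishes first, select efficient outcomes when $h$ decreases fast enough (Theorem 6.1).
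- In Table I, the selected equilibrium changes at $\Theta=\log(1/\lambda)$ (Corollary 6.1).

It also follows that the two assertions of [1] fail as stated. For fixed small $h$, every pure profile keeps positive mass as $\lambda\downarrow0$. If $h\downarrow0$ afterwards, the equilibrium selected in Table I is $(B,B)$.

Other payoff-based rules are known to select efficient outcomes [6]–[9], and a parameter-dependent choice between risk and payoff dominance occurs in the population model of [15]. Sink equilibria originate in [10], and we use the version in [11]. Among our tools, the finite-chain reduction is a quantitative form of the one in [6], [7], [2], [3]. The coupling is that of distance-diminishing models [12]. Approximating a transition by an uninterrupted run of one action appears in [2], and comparing entry and exit times follows [14].

Section II introduces the games and Section III the dynamics. Section IV states the main theorem, which is derived in Section V. Section VI treats efficient outcomes, and Section VII concludes.

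**Notation:**

- $|\cdot|$ is the $\ell^1$ norm of a vector or the cardinality of a set, and $e_a$ is the unit vector of action $a$.
- $c,C$ are positive constants that may change between occurrences. They may depend on the game, the noise law and the step sizes, but never on $\lambda$, $h$ or the initial state.
- $f\asymp g$ means $cg\le f\le Cg$.
- $h$ is always below a sufficiently small constant, and $o(1)$ refers to $h\downarrow0$.

## II. Sink Equilibria and Coordination Games

There are $n\ge2$ agents with finite action sets $\mathcal A_i$ and utilities $u_i:\mathcal A\to(0,\infty)$, where $\mathcal A\doteq\prod_i\mathcal A_i$. We assume that some $u_i$ is not constant, and let $d$ be the smallest nonzero value of $|u_i(\alpha)-u_i(\beta)|$ over all $i,\alpha,\beta$. The game is *generic* if every $u_i$ is injective.

Two profiles $\alpha,\beta$ are *neighbors* if they differ in the action of exactly one agent $i$. The move $\alpha\to\beta$ is *uphill* if $u_i(\beta)\ge u_i(\alpha)$, and *downhill* otherwise.

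**Definition 2.1 (Sink equilibrium).** A sink equilibrium is a strongly connected component of the graph of uphill moves that no uphill move leaves. We write $\mathcal A^\circ$ for the union of the sink equilibria.

From every profile, some uphill path leads to $\mathcal A^\circ$. A game is *weakly acyclic* if, from every profile, strictly improving moves lead to a pure Nash equilibrium. In a generic weakly acyclic game, $\mathcal A^\circ$ is exactly the set of pure Nash equilibria.

In the *coordination games* of [1], every non-Nash profile admits a profitable best response that hurts no other agent. Such a move raises the sum of the utilities, so these games are weakly acyclic.

## III. Aspiration-based Perturbed Learning Automata (APLA)

Agent $i$ holds a strategy $x_i$, which is a probability vector on $\mathcal A_i$, and an aspiration level $\rho_i$. At times $t=1,2,\dots$, each agent performs the following steps.

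1. **Action update.** Independently of the others, it trembles with probability $\lambda$ and then draws $\alpha_i(t)$ uniformly. Otherwise it draws $\alpha_i(t)$ from $x_i(t-1)$.
2. **Evaluation.** It measures $\tilde u_i=u_i(\alpha(t))+v_i(t)$.
3. **Strategy update.** It sets $x_i(t)=x_i(t-1)+g\,[e_{\alpha_i(t)}-x_i(t-1)]$, where
$$g=\epsilon\,\tilde u_i\,\phi(\tilde u_i-\rho_i(t-1)),\qquad \phi(y)\doteq\begin{cases}1,&y\ge0,\\ \max\{h,1+y/h\},&y<0.\end{cases}$$
4. **Aspiration-level update.** It sets $\rho_i(t)=\rho_i(t-1)+\nu[\tilde u_i-\rho_i(t-1)]$.

The noise vectors $v(t)$ are i.i.d., are independent of the agents' randomization, and satisfy $|v_i(t)|\le\bar v$. Measurements are either *exact*, meaning $\bar v=0$ as in [1], or *noisy*, meaning that no $v_i(t)$ is almost surely constant. Measurements and aspiration levels lie in $[\underline u,\bar u]$, where $\underline u\doteq\min_{i,\alpha}u_i(\alpha)-\bar v$ and $\bar u\doteq\max_{i,\alpha}u_i(\alpha)+\bar v$. We assume the following throughout.

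**Property 3.1.** The parameters $\epsilon,\nu,\bar v$ are fixed and satisfy $\underline u>0$, $0<\epsilon\bar u<1$, $0<\nu<1$ and $2\bar v<d$.

No relation between $\epsilon$ and $\nu$ is needed. Define
$$R\doteq\bar u-\underline u,\qquad \omega\doteq\frac d2-\bar v,\qquad K\doteq1+\Big\lfloor\frac{\omega}{\nu R}\Big\rfloor .$$
As a function of the measurement $\tilde u$ and the aspiration level $\rho$, the step $g$ satisfies:

- **(R1)** $ch\le g\le\epsilon\bar u$;
- **(R2)** $g$ is Lipschitz in $\rho$ with constant $C/h$;
- **(R3)** $g\ge c$ if $\tilde u\ge\rho-h/2$;
- **(R4)** $g\le Ch$ if $\tilde u\le\rho-\omega$.

Theorems 4.1(a), 4.1(b) and 6.1(a) use only these four properties of $g$. They therefore also hold for the variant of [3], [4], in which $g=\epsilon\max\{h,\tilde u+\zeta\min(0,\tilde u-\rho)\}$, for any fixed $\zeta\ge\bar u/\omega$.

## IV. Stochastic Stability

### A. Terminology and notation

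The pair $Z_t=(x(t),\rho(t))$ is a Markov chain on a compact space. Its transition probability function (t.p.f.) is denoted $P_\lambda$. The *unperturbed process* has t.p.f. $P\doteq P_0$, and $Q$ is the t.p.f. of a step in which exactly one uniformly chosen agent trembles. We write $\mu[f]$ for $\int f\,d\mu$.

For a profile $\alpha$, put $e_\alpha\doteq(e_{\alpha_1},\dots,e_{\alpha_n})$ and
$$S_\alpha\doteq\{(e_\alpha,\rho):|\rho_i-u_i(\alpha)|\le\bar v\text{ for all }i\}.$$
Let $\sigma_\alpha$ be the law of $(e_\alpha,u(\alpha)+V)$, where $V\doteq\nu\sum_{k\ge0}(1-\nu)^kv(-k)$ and the $v(-k)$ are further independent noise vectors. It is carried by $S_\alpha$. For exact measurements, $S_\alpha$ is the single *pure strategy state* $(e_\alpha,u(\alpha))$.

Let $H_\beta(z)$ be the probability that the unperturbed process started at $z$ eventually plays only $\beta$. Define
$$\hat P_{\alpha\beta}\doteq\sigma_\alpha[QH_\beta].$$

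To describe $\hat P$, give each uphill move the weight $w_{\alpha\beta}\doteq1$. For a downhill move of agent $i$ with loss $\Delta=u_i(\alpha)-u_i(\beta)$, set
$$N\doteq\Big\lceil\frac{\log(\Delta/h)}\kappa\Big\rceil,\quad \vartheta\doteq N-\frac{\log(\Delta/h)}\kappa,\quad w_{\alpha\beta}\doteq N!\,(\epsilon u_i(\beta)h)^N(Nh+\vartheta).\tag{1}$$
By Stirling's formula, this weight is $e^{-(1+o(1))\Theta}$. Let $W_\alpha$ be the sum, over all spanning trees of moves directed toward $\alpha$, of the product of the weights.

### B. Stochastic stability

Lemma 5.1 shows that, for $0<\lambda<1$, $P_\lambda$ has a unique invariant probability measure (i.p.m.) $\mu_\lambda$. Let $m(\alpha)$ be the probability of playing $\alpha$ in the stationary process. Set
$$T\doteq\exp\{C_1(\log L)^2\}=h^{-o(1)},$$
where the constant $C_1$ is fixed in Proposition 5.1.

**Theorem 4.1 (Stochastic Stability).** *In any finite game satisfying Property 3.1, $\hat P$ is an irreducible stochastic matrix. Let $\pi$ be its invariant distribution.*

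*(a) For fixed $h$, $\mu_\lambda$ converges weakly to $\sum_\alpha\pi_\alpha\sigma_\alpha$ as $\lambda\downarrow0$, and $\pi_\alpha>0$ for every $\alpha\in\mathcal A$.*

*(b) For all $\lambda$,*
$$m(\mathcal A\setminus\mathcal A^\circ)\le C\big(\lambda T+(hL)^K\big).$$

*(c) For exact measurements and all $\lambda$,*
$$m(\mathcal A\setminus\mathcal A^\circ)\le C\lambda T+e^{-(1+o(1))\Theta}.$$
*If also $\mathcal A^\circ\ne\mathcal A$ and $\lambda T\le c$, then*
$$m(\mathcal A\setminus\mathcal A^\circ)\ge c\lambda+e^{-(1+o(1))\Theta}.$$

*(d) For exact measurements and all $\lambda$,*
$$\pi_\alpha\asymp\frac{W_\alpha}{\sum_\beta W_\beta},\qquad |m-\pi|\le\lambda\,e^{(n-1+o(1))\Theta}.$$

The $o(1)$ terms do not depend on $\lambda$. Thus play concentrates on the sink equilibria whenever $h\to0$ and $\lambda T\to0$. This covers the limit in which $\lambda$ vanishes first, and every joint limit with $h\ge\exp\{-(\log(1/\lambda))^p\}$ for a fixed $p$. In generic weakly acyclic games, including generic coordination games, the conclusion is concentration on pure Nash equilibria.

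## V. Technical Derivation

We first show that the unperturbed process settles in time $T$, although its steps can be as small as order $h$. We then compare $\mu_\lambda$ with the finite chain and estimate the entries of $\hat P$.

### A. Unperturbed process

A *tremble pattern* specifies who trembles at which times, and which actions the trembles draw.

**Lemma 5.1.** *For any tremble pattern, the processes started at $z$ and $z'$ can be coupled so that their actions always agree, except with probability at most $Ch^{-2}|z-z'|$. Moreover, $P_\lambda$ has a unique i.p.m. for $\lambda>0$.*

*Proof.* Use the same noise in both copies, and couple the action draws maximally. Let $D_t\doteq|x(t)-x'(t)|$. While the actions agree, $|\rho(t)-\rho'(t)|\le(1-\nu)^t|z-z'|$, and (R1)–(R2) give
$$D_{t+1}\le(1-ch)D_t+Ch^{-1}(1-\nu)^t|z-z'|.$$
The deterministic solution $\bar D_t$ of the corresponding equality, with $\bar D_0=D_0$, satisfies $\sum_t\bar D_t\le Ch^{-2}|z-z'|$. The first disagreement occurs at time $t+1$ with probability at most $\bar D_t$. This proves the first claim.

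An i.p.m. exists because $P_\lambda$ is a Feller kernel on a compact space. If it were not unique, there would be two distinct ergodic ones. Hence there would be states $z,z'$ from which the time averages of some continuous function converge almost surely to different constants.

Couple these two processes with common trembles. With positive probability all agents tremble throughout an arbitrarily long initial period, which brings the states arbitrarily close. By the first claim, the actions then agree forever with positive probability. On that event $|Z_t-Z_t'|\to0$, a contradiction. ∎

Let $\ell\doteq\lceil\kappa^{-1}\log(2R/h)\rceil\le CL$. Fix a constant $0<q\le1/(2|\mathcal A|)$ that is no larger than the constant in (R3). A state is *$\alpha$-ready* if $x_{i\alpha_i}\ge q$ for all $i$ and, in the exact case, every agent also satisfies
$$\rho_i\le u_i(\alpha)+h/2\qquad\text{or}\qquad1-x_{i\alpha_i}\le1/L.$$

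**Lemma 5.2.** *(a) There are random variables $\xi_t\in[0,1]$, determined by $v(1),\dots,v(t)$, with $\mathbb E\xi_t\le Ce^{-c(t-\ell)}$ and the following property. From any state, if one profile $\alpha$ is played at times $1,\dots,t$, then for every $i$,*
$$1-x_{i\alpha_i}(t)\le\xi_t\,(1-x_{i\alpha_i}(0)),$$
$$\rho_i(t)-u_i(\alpha)=(1-\nu)^t(\rho_i(0)-u_i(\alpha))+\nu\sum_{s=1}^t(1-\nu)^{t-s}v_i(s).$$

*(b) From an $\alpha$-ready state, the unperturbed process plays $\alpha$ forever with probability at least $c$.*

*Proof.* (a) The identity follows by iteration. In the exact case it shows that (R3) applies after $\ell$ steps, so we may take $\xi_t=(1-c)^{\max(0,t-\ell)}$.

In the noisy case, choose $a_i<b_i$ such that $v_i\le a_i$ and $v_i\ge b_i$ both have positive probability. Choose $k$ with $(1-\nu)^kR\le\min_i(b_i-a_i)$, and divide time into blocks of length $k+1$. Suppose that, in some block, the first $k$ values of $v_i$ are at most $a_i$ and the last is at least $b_i$. Then $\tilde u_i\ge\rho_i$ at the last step, and (R3) applies. The number $M_i(t)$ of such blocks completed by time $t$ is binomial with a fixed positive success probability. Thus $\xi_t\doteq\max_i(1-c)^{M_i(t)}$ works, and it even satisfies $\mathbb E\xi_t\le Ce^{-ct}$.

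(b) Let $X\doteq\sum_{t\ge0}\sum_i(1-x_{i\alpha_i}(t))$, computed along the trajectory on which $\alpha$ is always played. In the noisy case $\mathbb EX\le C$, by the last bound. In the exact case, an agent satisfying the first readiness condition contributes a geometric series by (R3). An agent satisfying the second contributes at most $(\ell+C)/L$. So again $X\le C$.

Along this trajectory $x_{i\alpha_i}(t)\ge q$, so its probability given the noise is $\prod_{t,i}x_{i\alpha_i}(t)\ge e^{-X/q}$. Jensen's inequality completes the proof. ∎

Let $\tau$ be the smallest $t\ge0$ such that $\alpha(t+1)=\alpha(t+2)=\cdots$.

**Proposition 5.1 (Settling time).** *For a sufficiently large constant $C_1$, we have $T\ge L$, and the unperturbed process satisfies $\sup_z\mathbb E_z\tau\le T$.*

*Proof.* We first show that a ready state is reached within $CL$ steps with probability at least $e^{-C(\log L)^2}$. In the noisy case every state is ready for a profile of most likely actions, so assume exact measurements.

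Put $\delta\doteq1/(|\mathcal A|L)$, $B_i\doteq\{a:x_{ia}>\delta\}$ and $B\doteq\prod_iB_i$. These sets are nonempty. Suppose that some agent $i$ has $|B_i|\ge2$ and that $u_i(\beta)<u_i(\gamma)$ for some $\beta,\gamma\in B$. Consider the following round.

- The profile $\beta$ is played $k$ times, where $k$ is a constant with $(1-\nu)^kR\le d$. Afterwards $\rho_i\le u_i(\gamma)$.
- The profile $\gamma$ is then played $\lceil C\log L\rceil$ times. By (R3), afterwards $1-x_{i\gamma_i}\le\delta$.

Each prescribed action has probability at least $\delta(1-\epsilon\bar u)^k$ when it is drawn. The round therefore has probability at least $e^{-C(\log L)^2}$. It makes $B_i$ a singleton. It enlarges no $B_j$, since unplayed actions gain no probability.

After at most $n$ rounds, $u_i$ is constant on $B$ for every agent with $|B_i|\ge2$. Now keep $B$ fixed. While play stays in $B$, each $x_i$ puts mass at most $1/L$ outside $B_i$. Hence play stays in $B$ for $\ell$ more steps with probability at least $(1-1/L)^{n\ell}\ge c$. At that point, let $\alpha_i$ be a most likely action in $B_i$, so that $x_{i\alpha_i}\ge q$. Agents with $|B_i|\ge2$ satisfy $\rho_i\le u_i(\alpha)+h/2$, and the others satisfy $1-x_{i\alpha_i}\le1/L$. The state is $\alpha$-ready.

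Next, divide the process into trials. A trial waits at most $CL$ steps for a ready state. If it finds an $\alpha$-ready state, it continues until a profile other than $\alpha$ is played, which takes a further time $\tau'\le\infty$. It succeeds if $\tau'=\infty$.

By Lemma 5.2(b), each trial succeeds with conditional probability at least $ce^{-C(\log L)^2}$. By Lemma 5.2(a),
$$\mathbb E[\tau';\tau'<\infty]\le\sum_{t\ge1}t\,n\,\mathbb E\xi_{t-1}\le CL^2 .$$
The time $\tau$ is at most the total length of the failed trials plus the waiting period of the successful one. Hence $\mathbb E_z\tau\le CL^2e^{C(\log L)^2}$. ∎

In particular $\sum_\beta H_\beta=1$, so $\hat P$ is stochastic.

### B. Invariant probability measure of the perturbed process

**Proposition 5.2.** *(a) If $|f|\le1$ and $f$ is Lipschitz with constant $h^{-2}$, then*
$$\Big|\mu_\lambda[f]-\sum_\alpha m(\alpha)\sigma_\alpha[f]\Big|\le C\lambda T.$$
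*(b) $|m-m\hat P|\le C\lambda T$.*

*Proof.* (a) Put $\Pi f\doteq\sum_\alpha H_\alpha\,\sigma_\alpha[f]$. Since $PH_\alpha=H_\alpha$, we have $P\Pi f=\Pi f$.

Run the unperturbed process from $z$. Fix $t\ge1$, and let $s=\lceil t/2\rceil$ and $\gamma=\alpha(s)$. Define $V'\doteq\nu\sum_{k\ge0}(1-\nu)^kv'(t-k)$, where $v'$ equals $v$ after time $s$ and is an independent copy up to time $s$. Given $\gamma$, the state $Z'\doteq(e_\gamma,u(\gamma)+V')$ has law $\sigma_\gamma$.

On the event $\{\tau<s\}$, the final profile is $\gamma$. On the same event, Lemma 5.2(a) gives $|Z_t-Z'|\le C\xi+C(1-\nu)^{t-s}$, where $\xi$ is distributed as $\xi_{t-s}$. Comparing both $P^tf(z)$ and $\Pi f(z)$ with $\mathbb Ef(Z')$, we obtain
$$|P^tf(z)-\Pi f(z)|\le4\,\mathbb P_z[\tau\ge s]+\min\{2,\,Ch^{-2}e^{-c(t-s-\ell)}\}.$$
The right side sums over $t$ to at most $C(T+L)$. Therefore $F\doteq\sum_{t\ge0}(P^tf-\Pi f)$ satisfies $\|F\|_\infty\le CT$. By dominated convergence, it solves the Poisson equation $F-PF=f-\Pi f$.

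A step contains a tremble with probability at most $n\lambda$. Invariance of $\mu_\lambda$ thus gives
$$|\mu_\lambda[f]-\mu_\lambda[\Pi f]|=|\mu_\lambda[(P_\lambda-P)F]|\le C\lambda T.\tag{2}$$
Apply (2) to $f=\prod_ix_{i\alpha_i}$, for which $\Pi f=H_\alpha$ and $\mu_\lambda[f]=m(\alpha)+O(\lambda)$. This yields
$$|m(\alpha)-\mu_\lambda[H_\alpha]|\le C\lambda T.\tag{3}$$
Inequalities (2) and (3) prove (a).

(b) In operator norm on bounded functions, $P_\lambda=(1-n\lambda)P+n\lambda Q+O(\lambda^2)$. Apply this to $H_\beta$, integrate against $\mu_\lambda$, and divide by $n\lambda$. We get $\mu_\lambda[QH_\beta]=\mu_\lambda[H_\beta]+O(\lambda)$.

By Lemma 5.1, $QH_\beta$ is Lipschitz with constant $Ch^{-2}$. Part (a) therefore gives $\mu_\lambda[QH_\beta]=(m\hat P)(\beta)+O(\lambda T)$. Now use (3). ∎

### C. Equivalent finite-state Markov process

For a process started in $S_\alpha$, call $t$ a *deviation time* if $\alpha(t)\ne\alpha$.

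**Lemma 5.3.** *Start in $S_\alpha$, with any tremble pattern. If $t$ is among the first $K$ deviation times and $u_i(\alpha(t))<u_i(\alpha)$, then the step of agent $i$ at time $t$ is at most $Ch$.*

*Proof.* A deviation lowers $\rho_i$ by at most $\nu R$, and a play of $\alpha$ gives a measurement of at least $u_i(\alpha)-\bar v$. Thus $\rho_i(t-1)\ge u_i(\alpha)-\bar v-(K-1)\nu R$. The measurement at time $t$ is at most $u_i(\alpha)-d+\bar v$. It falls short of $\rho_i(t-1)$ by at least $2\omega-(K-1)\nu R\ge\omega$, so (R4) applies. ∎

**Proposition 5.3 (Entries of $\hat P$).** *We have $\hat P_{\alpha\alpha}\ge c$, and $\hat P_{\alpha\beta}=0$ if $\alpha$ and $\beta$ differ in more than one action. Furthermore:*

*(a) $\hat P_{\alpha\beta}\ge c$ for uphill moves;*

*(b) $0<\hat P_{\alpha\beta}\le C(hL)^K$ for downhill moves;*

*(c) for exact measurements, $\hat P_{\alpha\beta}\asymp w_{\alpha\beta}$ for all moves.*

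*Proof.* A trembling agent may redraw its current action, and the agents who do not tremble keep their pure strategies forever. This proves the first sentence.

Let $\beta$ be obtained by changing the action of agent $i$ from $a$ to $b$. We condition on the corresponding tremble, which has probability $1/(n|\mathcal A_i|)$.

(a) The event $V_i\le\mathbb Ev_i(1)\le v_i(1)$ has a fixed positive probability. On it, (R3) applies to the tremble and the resulting state is $\beta$-ready. Apply Lemma 5.2(b).

(b) By (R1), $b$ is repeated forever with probability at least $\prod_{k\ge1}(1-(1-ch)^k)>0$. After each of the first $K$ plays of $b$, Lemma 5.3 gives $x_{ib}\le Ch$. Another play of $b$ then occurs with probability at most $Ch\sum_t\mathbb E\xi_t\le ChL$. Multiplying these $K$ bounds proves the claim.

(c) By (a), only downhill moves remain. Write $u_a=u_i(\alpha)$, $u_b=u_i(\beta)$, $y=x_{ib}$ and $r=\rho_i-u_b$. Initially $(y,r)=(0,\Delta)$, and always $0<r\le\Delta$. The two actions act as follows:
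$$\begin{aligned}a:&\quad(y,r)\mapsto\big((1-\epsilon u_a)y,\ (1-\nu)r+\nu\Delta\big),\\ b:&\quad(y,r)\mapsto\big(y+\epsilon u_b\phi(-r)(1-y),\ (1-\nu)r\big).\end{aligned}$$
Number the plays of $b$, starting with the tremble. Call such a play *weak* if $r\ge h$ just before it; its step is then $g_0\doteq\epsilon u_bh$. Before play $k$ we have $r\ge\Delta(1-\nu)^{k-1}$, so the first $N$ plays are weak.

*Lower bound.* Suppose that $b$ is played without interruption, and let $y_k$ be the value of $y$ after play $k$. For $k\le N$,
$$y_k=1-(1-g_0)^k\ge kg_0(1-kg_0).$$
Since $N^2g_0\to0$, we get $\prod_{k\le N}y_k\ge\frac12N!\,g_0^N$.

Play $N+1$ has $r=h(1-\nu)^\vartheta$, so $\phi(-r)\ge1-(1-\nu)^\vartheta\ge\nu\vartheta$. Hence $y_{N+1}\ge c(Nh+\vartheta)$. All later plays have $\phi(-r)\ge\nu$, so $\prod_{k\ge N+2}y_k\ge c$. The uninterrupted run thus has probability at least $cw_{\alpha\beta}$.

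*Upper bound.* If the first $k$ plays are weak, then $y\le kg_0$ after play $k$. The next action is then $b$ with probability at most $kg_0$. Since each play of $a$ multiplies $y$ by $1-\epsilon u_a$, play $k+1$ occurs at all with probability at most $C_0kg_0$, where $C_0\doteq1/(\epsilon u_a)$. In particular,
$$\mathbb P[b\text{ is played at least }N\text{ times}]\le(N-1)!\,(C_0g_0)^{N-1}=e^{-(1+o(1))\Theta}.\tag{4}$$
In the same way, the probability that the first $2N$ plays are weak and another follows is at most $e^{-(2+o(1))\Theta}\le w_{\alpha\beta}$.

On every other path that ends at $\beta$, the first play that is not weak has number $j+1$, with $N\le j<2N$. Let it be immediately preceded by exactly $s$ consecutive plays of $b$, and fix a constant integer $k_0$ with $(1-\nu)^{k_0}\le\nu$. A play of $a$ leaves $r\ge\nu\Delta$. Hence either $s=j$ or $\nu\Delta(1-\nu)^s<h$. In both cases $s\ge N-k_0$.

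Thus, of the $j$ passages from one play of $b$ to the next, the last $N-k_0$ are immediate. For given $j$, this has probability at most
$$j!\,g_0^j\,C_0^{\,j-N+k_0}\le C\,N!\,g_0^N\,(2C_0Ng_0)^{j-N}.$$
The terms with $j>N$ sum to at most $C\,N!\,g_0^N\,Nh$.

If $j=N$, then play $N+1$ has $r\ge he^{-\kappa\vartheta}$, so $\phi(-r)\le h+\kappa\vartheta$. It leaves $y\le C(Nh+\vartheta)$, and a further play of $b$ has conditional probability at most $C(Nh+\vartheta)$. Adding these contributions gives $\hat P_{\alpha\beta}\le Cw_{\alpha\beta}$. ∎

### D. Proof of Theorem 4.1

(a) All moves between neighbors have positive probability, so $\hat P$ is irreducible and $\pi>0$. For fixed $h$, Proposition 5.2(b) shows that every limit point of $m$ as $\lambda\downarrow0$ is $\hat P$-invariant. Hence $m\to\pi$. Proposition 5.2(a), after rescaling, gives convergence of the integrals of all Lipschitz functions.

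(b), (c) Let $\bar p$ be the largest downhill entry of $\hat P$, or zero if there is none. Obtain $\hat P_0$ by moving all downhill entries to the diagonal, and put $U\doteq\hat P_0^{|\mathcal A|}$. Proposition 5.2(b) gives
$$|m-mU|\le C(\lambda T+\bar p).\tag{5}$$
Under $U$, the set $\mathcal A^\circ$ is never left, and it is reached from every profile with probability at least $c$. Therefore
$$m(\mathcal A\setminus\mathcal A^\circ)\le(1-c)\,m(\mathcal A\setminus\mathcal A^\circ)+C(\lambda T+\bar p).$$
Both upper bounds now follow from Proposition 5.3.

For the lower bound, let $\partial$ be the set of profiles in $\mathcal A^\circ$ that have a neighbor outside $\mathcal A^\circ$. Since $\mathcal A^\circ\ne\mathcal A$, every sink equilibrium has a neighboring profile outside itself. That profile has an uphill move into the sink, so it lies in no sink. Thus every sink meets $\partial$, and $U(\alpha,\partial)\ge c$ for all $\alpha$. By (5), $m(\partial)\ge c$ once $\lambda T$ and $h$ are small.

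The action rule gives $m(\beta)\ge\lambda m(\alpha)/|\mathcal A|$ for neighbors $\alpha,\beta$. Hence $m(\mathcal A\setminus\mathcal A^\circ)\ge c\lambda$. Propositions 5.2(b) and 5.3(c) also give
$$m(\mathcal A\setminus\mathcal A^\circ)\ge e^{-(1+o(1))\Theta}-C\lambda T.$$
Together these imply $(1+CT)\,m(\mathcal A\setminus\mathcal A^\circ)\ge e^{-(1+o(1))\Theta}$. Since $\log T=o(\Theta)$, the factor $1+CT$ can be absorbed in the exponent. Averaging with the bound $c\lambda$ proves the claim.

(d) We use the Markov chain tree theorem [13, Ch. 6, Lemma 3.1]. It states that the invariant probability of $\alpha$ in a finite irreducible chain is proportional to the sum, over spanning trees directed toward $\alpha$, of the products of the transition probabilities. With Proposition 5.3(c), this gives the formula for $\pi$.

Let $\beta$ maximize $u_n$. From any $\alpha$, reach $\beta$ by updating agents $1,\dots,n$ in order. The last step is uphill or leaves the profile unchanged. Hence $(\hat P^n)_{\alpha\beta}\ge\delta_0$ for all $\alpha$, where $\delta_0=e^{-(n-1+o(1))\Theta}$. It follows that
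$$|m-\pi|\le|m-m\hat P^n|+|(m-\pi)\hat P^n|\le C\lambda T+(1-\delta_0)|m-\pi|,$$
which proves the last bound. ∎

## VI. Convergence to Efficient Outcomes

A downhill move needs only one tremble, but it rarely succeeds. A jointly profitable move needs several trembles, and then succeeds with constant probability. When $h$ is small enough relative to $\lambda$, moves of the second kind determine the outcome.

### A. Payoff-dominant states

**Theorem 6.1.** *Fix $p>0$, and let $\lambda\downarrow0$ with $h=h(\lambda)\ge\lambda^p$.*

*(a) Let $n$ be arbitrary, and let measurements be exact or noisy. Suppose that $\alpha^*$ satisfies*
$$u_i(\beta)<u_i(\alpha^*)\quad\text{for all }i\text{ and all }\beta\text{ with }\beta_i\ne\alpha_i^*.\tag{6}$$
*If $K\ge n+1$ and $h\le\lambda^{(n+1)/K}$, then $1-m(\alpha^*)=\lambda^{1+o(1)}$.*

*(b) Let $n=2$ and $K\ge2$, and let measurements be exact. Let $\overline{\mathcal A}$ be the set of strict Nash equilibria $\alpha$ such that no $\beta\neq\alpha$ satisfies $u(\beta)\ge u(\alpha)$ coordinatewise. Suppose that every profile is weakly Pareto dominated by a member of $\overline{\mathcal A}$. If $\Theta\ge\theta\log(1/\lambda)$ for a fixed $\theta>1$, then $m(\overline{\mathcal A})\to1$.*

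Condition (6) holds whenever one profile is the unique best for every agent, even if the game is not weakly acyclic. Since $K\to\infty$ as $\nu\downarrow0$, part (a) permits $h$ to be any given positive power of $\lambda$ once $\nu$ is small enough.

In a generic coordination game, every Pareto-efficient profile is a strict Nash equilibrium. Hence (6) holds there whenever one equilibrium payoff-dominates the others. For the same reason, every generic two-player coordination game satisfies the domination hypothesis of (b).

*Proof.* In (a), put $\overline{\mathcal A}\doteq\{\alpha^*\}$. Constants may now depend on $p$ and $\theta$. Let $\Lambda\doteq\log(1/\lambda)$ and $\eta\doteq\lambda+h$. In both parts, $c\sqrt\Lambda\le L\le p\Lambda$. We write $\Gamma$ for any factor bounded by $\exp\{C(\log\Lambda)^2\}$. This covers $T$ and all fixed powers of $\Lambda$, and $\Gamma\eta^c\to0$ for every $c>0$.

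Let $G_\alpha$ be the set of states within distance $h^2\lambda^{n+1}$ of $S_\alpha$. Lemma 5.1 gives the first fact below. Lemma 5.2(a) and Markov's inequality give the second, for a suitable $t_0=\lceil C\Lambda\rceil$.

- **(F1)** The actions from a state in $G_\alpha$ can be coupled to agree with those from a state in $S_\alpha$, except with probability $C\lambda^{n+1}$.
- **(F2)** From any state, the probability of playing $\alpha$ for $t_0$ steps and ending outside $G_\alpha$ is at most $\lambda^{n+1}$.

Put $G\doteq\bigcup_{\alpha\in\overline{\mathcal A}}G_\alpha$ and $\tau_G\doteq\min\{t\ge1:Z_t\in G\}$. Probabilities below refer to the perturbed process.

*Step 1: Entry.* The first $\lceil2T\rceil+t_0$ steps contain no tremble with probability $1-o(1)$. By Proposition 5.1 and (F2), they end in some $G_\gamma$ with probability at least $1/3$.

If $\gamma\notin\overline{\mathcal A}$, take $\alpha=\alpha^*$ in (a), and take $\alpha\in\overline{\mathcal A}$ dominating $\gamma$ in (b). From $S_\gamma$, with probability at least $c\lambda^n$, the agents with $\alpha_i\ne\gamma_i$ all tremble to $\alpha_i$ at the next step and the others do not tremble. Each of the former measures at least its aspiration level; in the noisy case this uses $d>2\bar v$. The new state is therefore $\alpha$-ready.

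By Lemma 5.2(b), $\alpha$ is then repeated for $t_0$ steps with probability at least $c(1-\lambda)^{nt_0}\ge c/2$. The errors in (F1) and (F2) are $O(\lambda^{n+1})$. So, from any state, $G$ is reached within $\Gamma$ steps with probability at least $c\lambda^n$. Consequently,
$$\sup_z\mathbb E_z\tau_G\le\Gamma\lambda^{-n}.\tag{7}$$

*Step 2: Reduction to an exit probability.* Let $J\doteq K+\lceil2L/\kappa\rceil$ and $t_1\doteq Jt_0\le\Gamma$. Let $\chi$ be the supremum, over $\alpha\in\overline{\mathcal A}$ and initial states in $S_\alpha$, of the probability of at least $J$ deviation times in $[1,t_1]$.

If there are fewer than $J$ deviations, one of the $J$ blocks of length $t_0$ contains none. By (F1) and (F2),
$$\mathbb P_z[\tau_G>t_1]\le\chi+\Gamma\lambda^{n+1}\qquad(z\in G).$$
From $S_\alpha$, no deviation precedes the first tremble. So, from $z\in G$, play leaves $\overline{\mathcal A}$ by time $t_1$ with probability at most $\Gamma\lambda$.

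Extend the stationary process to negative times, and decompose according to its last visit to $G$ at or before time $0$. This visit exists almost surely by (7). We obtain
$$1-m(\overline{\mathcal A})=\int_G\mu_\lambda(dz)\,\mathbb E_z\sum_{t=1}^{\tau_G}\mathbf 1\{\alpha(t)\notin\overline{\mathcal A}\}\le\Gamma\big(\lambda+\lambda^{-n}\chi\big),\tag{8}$$
where the inequality follows by splitting the sum at $t_1$ and using (7).

*Step 3: Part (a).* By (6), every deviating agent loses. By Lemma 5.3, before the $K$th deviation time each strategy puts mass at most $Ch$ outside $\alpha_i^*$. Each step up to that time is thus a deviation with conditional probability at most $C\eta$. Hence
$$\chi\le(Ct_1\eta)^K\le\Gamma\lambda^{n+1},$$
and (8) gives $1-m(\alpha^*)\le\Gamma\lambda$. Trembles alone give $1-m(\alpha^*)\ge\lambda/2$.

*Step 4: Part (b).* By (8), it suffices to show $\chi\le\Gamma\lambda^2\eta^c$. Condition on the tremble pattern in $[1,t_1]$, counting each agent's trembles separately. At least $k$ trembles occur with probability at most $(2t_1\lambda)^k$.

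Patterns with no tremble contribute nothing, and those with three or more contribute at most $\Gamma\lambda^3$. A single tremble is either ineffective or downhill. Since $J\ge N$, inequality (4) bounds the contribution of such patterns by $\Gamma\lambda e^{-(1+o(1))\Theta}\le\Gamma\lambda^{2+c}$. It remains to show that, given exactly two trembles, $J$ deviations occur with probability at most $\Gamma h^c$.

Suppose first that the two trembles do not make both agents deviate at the same time. Until some agent deviates without trembling, there are at most two deviations, each unilateral and losing. Since $K\ge2$, Lemma 5.3 keeps each agent's mass outside $\alpha_i$ below $Ch$. Any further deviation by time $t_1$ thus has probability at most $Ct_1h$.

Suppose instead that the trembles produce a profile $\beta$ in which both agents deviate. By the definition of $\overline{\mathcal A}$, one of them loses, say agent 2. By Lemma 5.3, agent 2 deviates again by time $t_1$ with probability at most $Ct_1h$. Up to this error, we may hold its action at $\alpha_2$.

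Agent 1 then chooses between $a=\alpha_1$ and $b=\beta_1$, with utilities $u_a=u_1(\alpha)$ and $u_b=u_1(\beta_1,\alpha_2)\le u_a-d$. It starts with $x_{1b}\le\epsilon\bar u$ and $|\rho_1-u_a|\le\nu R\le d/2$. Before the $k$th further play of $b$, we have $\rho_1-u_b\ge(1-\nu)^{k-1}d/2$. The first $N'\doteq\lfloor L/(2\kappa)\rfloor$ such plays therefore have step $\epsilon u_bh$. Throughout them,
$$x_{1b}\le\bar y\doteq(1+\epsilon\bar u)/2<1 .$$

While $\rho_1>u_a$, a play of $b$ lowers $\rho_1$ by at least $\nu d$, and a play of $a$ does not raise it. After $\lceil R/d\rceil$ plays of $b$, we thus have $\rho_1\le u_a$ forever. After each subsequent play of $b$ up to the $N'$th, the probability that $b$ is never played again is at least
$$\prod_{j\ge0}\big(1-\bar y(1-\epsilon u_a)^j\big)\ge c .$$
Hence $N'$ further plays occur with probability at most $C(1-c)^{N'}\le Ch^{c'}$, for some constant $c'>0$. Since $N'<J$, this completes the proof. ∎

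### B. The Stag-Hunt game

We finally show that the constant $1$ in the condition $\theta>1$ cannot be lowered. Consider a symmetric two-player game with actions $A,B$, in which $(A,A)$ and $(B,B)$ are strict equilibria. Define the relative losses from deviating,
$$r_A\doteq\frac{u_1(A,A)}{u_1(B,A)}-1,\qquad r_B\doteq\frac{u_1(B,B)}{u_1(A,B)}-1 .$$

**Proposition 6.1.** *For exact measurements, if $(1-\nu)r_B>r_A$, then $\pi_{BB}\to1$ as $h\downarrow0$.*

*Proof.* Let $w_A$ and $w_B$ be the weights (1) of leaving the two equilibria. For $X\in\{A,B\}$, with the corresponding $N$ and $\vartheta$, Stirling's formula gives
$$\log w_X=-\Theta+\frac L\kappa\log\frac{\epsilon L}{e\kappa}-\frac L\kappa\log r_X+\log\big[h^{\vartheta}(Nh+\vartheta)\big]+O(\log L).$$
Treating $\vartheta\le1/L$ and $\vartheta>1/L$ separately shows that the bracket lies between $h/(eL)$ and $2$. The hypothesis says that $\log(r_B/r_A)>\kappa$, so
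$$\log\frac{w_B}{w_A}\le-\frac L\kappa\log\frac{r_B}{r_A}+L+O(\log L)\longrightarrow-\infty .$$

The stationary flows into and out of $(B,B)$ are equal. By Proposition 5.3, this gives $\pi_{AB}+\pi_{BA}\le Cw_B$. Invariance also gives $\pi_{BA}\ge c\,w_A\pi_{AA}$. Hence $1-\pi_{BB}\le Cw_B/w_A\to0$. ∎

**Corollary 6.1 (Efficiency threshold).** *In the game of Table I, let measurements be exact, $\epsilon<1/5$ and $\nu\le1/8$. For fixed $\theta>0$, set*
$$h=\exp\Big\{-\sqrt{\theta\,\kappa\log(1/\lambda)}\Big\}.$$
*As $\lambda\downarrow0$, we have $m(B,B)\to1$ if $\theta<1$, and $m(A,A)\to1$ if $\theta>1$. In the iterated limit,*
$$\lim_{h\downarrow0}\lim_{\lambda\downarrow0}m(B,B)=1.$$

*Proof.* Here $r_A=2/3$ and $r_B=3$, so Proposition 6.1 applies. With Theorem 4.1(d), it gives the iterated limit.

Along the stated curve, $\Theta=\theta\log(1/\lambda)$. If $\theta<1$, Theorem 4.1(d) gives $|m-\pi|\le\lambda^{1-\theta+o(1)}\to0$. If $\theta>1$, note that $d=1$ and $R=4$, so $K\ge2$. Theorem 6.1(b) then applies with $\overline{\mathcal A}=\{(A,A)\}$. ∎

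## VII. Conclusions

With fixed step sizes, APLA concentrates on the sink equilibria of any finite positive-utility game whenever $h\to0$ and $\lambda T\to0$, with exact or slightly noisy measurements. Which equilibrium is selected depends on the relative sizes of $\lambda$ and $h$. For very rare trembles and exact measurements, the explicit weights (1) decide, and they can favor an inefficient equilibrium. For $h$ small enough relative to $\lambda$, simultaneous trembles select efficient outcomes in the games of Theorem 6.1. The critical case $\theta=1$, and the exact threshold for three or more agents, remain open.
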